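# Provable Limits of Black-Box Variational Inference without Spherical Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference often fits a location-scale family, the set of affine images of a fixed base distribution. If the target is smooth and strongly log-concave, can the best member of the family be found? This paper shows that the answer depends on the Wasserstein distance $\omega$ from the base to the nearest spherically symmetric distribution. For every base and every fixed condition number above one, an algorithm making $N$ queries in dimension $d$ can be forced to miss the optimal ELBO by $\Omega(\omega^2)-O(\log Nd)$. Under mild conditions on the base, polynomially many queries achieve $O(\omega^2)$. Among bases with i.i.d. coordinates, every non-Gaussian choice requires exponentially many queries. The main idea is to use transport duality to find a region that matters to the variational family but that queries almost never reach.

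## 1 Introduction

Let $p(z,x)$ be a model with data $x$ and latent variables $z\in\mathbb R^d$, and write $f(z)=-\log p(z,x)$. In variational inference (VI) with a location-scale family, the posterior is approximated by the law of $C\mathsf u+m$, where $\mathsf u$ has a fixed base distribution $s$. Up to a constant, the negative evidence lower bound (ELBO) at $w=(m,C)$ is

$$F(w)=\underbrace{\mathbb E_{\mathsf u\sim s}\,f(C\mathsf u+m)}_{\text{energy } l(w)}\;-\;\log|\det C|.\tag{1}$$

A black-box method minimizes $F$ using only evaluations of $f$ and $\nabla f$ (Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014).

Domke (2020) proved that the energy inherits the smoothness and strong convexity constants of $f$, for every standardized base. This suggests that fitting any location-scale family to a well-conditioned target should be easy. However, $-\log|\det C|$ is not convex over all matrices. Guarantees of global optimality avoid this difficulty by restricting $s$ or $C$:

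- Challis and Barber (2013) and Titsias and Lázaro-Gredilla (2014) prove convexity for triangular $C$.
- Lambert et al. (2022), Diao et al. (2023), Domke et al. (2023) and Park et al. (2026) take $s$ Gaussian.
- Labarrière et al. (2026) take $s$ spherically symmetric and $C$ positive definite.
- Kim et al. (2023) allow non-Gaussian i.i.d. coordinates, but take $C$ triangular.

When $s$ is spherically symmetric, restricting $C$ in these ways loses nothing, since $C$ and $CQ$ give the same distribution for any orthogonal $Q$. For other bases, the orientation $Q$ is part of the approximation, and several methods try to learn it (Challis and Barber, 2012; Chen and Liu, 2025; Sheng et al., 2025).

So, for which base distributions can a black-box method optimize over the *whole* location-scale family? We are not aware of earlier work on this question.

### 1.1 Contributions

Let $\omega$ be the Wasserstein distance from $s$ to the set of spherically symmetric distributions, and let $\kappa$ be the condition number of $f$.

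**Lower bound:** (Thm. 1) For every base, any algorithm with $N$ queries has worst-case suboptimality at least of order $(1-1/\kappa)\,\omega^2$, up to an additive $O(\log Nd)$. Randomization and unlimited computation are allowed. For the most asymmetric bases, the bound has the exact leading constant (Sec. 3.2).

**Matching upper bound:** (Thm. 7) Under mild conditions on $s$, polynomially many queries give suboptimality $O(\kappa(\kappa-1)\omega^2)+\epsilon$. For fixed $\kappa$, this determines the attainable accuracy up to a constant factor and an additive $O(\log d)$.

**Independent coordinates:** (Cor. 12) If the coordinates of the base are i.i.d. with any fixed non-Gaussian law, then coming within $o(d)$ of the optimum takes $e^{\Omega(d)}$ queries, for every $\kappa>1$.

As a smaller contribution, we remove the assumption of spherical symmetry from Domke's lower bound on the optimal covariance (Thm. 6). Thus symmetry is not needed to bound the optimum away from degeneracy, but approximate symmetry is needed to find it.

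## 2 Preliminaries

Throughout, $d\ge2$ and $s$ is **standardized**, meaning $\mathbb E\mathsf u=0$ and $\mathbb E\mathsf u\mathsf u^\top=I$. We take Eq. (1) as the definition of $F$, with $F=+\infty$ for singular $C$, and set
$$\operatorname{gap}(w)=F(w)-\min F.$$
The minimum is over all $m\in\mathbb R^d$ and $C\in\mathbb R^{d\times d}$. If $s$ has finite entropy, the gap is the excess KL-divergence over the best member of the family.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|w\|^2=|m|^2+\|C\|_F^2$, and $\|\mathsf x\|_{L^2}^2=\mathbb E|\mathsf x|^2$. The uniform distribution on the unit sphere is $\sigma$, and $\mathsf R$ is a uniformly random orthogonal matrix. "Spherical" means invariant under all orthogonal maps.

**Targets.** A function is $M$-smooth if its gradient is $M$-Lipschitz. For $\kappa>1$, let $\mathcal F_\kappa$ be the set of $1$-strongly convex, $\kappa$-smooth functions minimized at $0$. In particular, algorithms are given the posterior mode. For $f\in\mathcal F_\kappa$, the sublevel sets of $F$ are compact, so a minimizer exists.

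**Energy.** If $f$ is $M$-smooth, then so is $l$. If $f$ is $1$-strongly convex, then so is $l$ (Domke, 2020, Thms. 1 and 9). We also borrow the tool behind the first result. Since $1,\mathsf u_1,\dots,\mathsf u_d$ are orthonormal, **Bessel's inequality** gives, for any square-integrable random vector $\mathsf v$,
$$|\mathbb E\mathsf v|^2+\|\mathbb E\,\mathsf v\mathsf u^\top\|_F^2\le\mathbb E|\mathsf v|^2.\tag{2}$$

**Entropy.** Minimizing over each singular value shows that, for all $a>0$,
$$\tfrac a2\|C\|_F^2-\log|\det C|\ge\tfrac d2(1+\log a).\tag{3}$$

**Asymmetry.** Let $W_2(\mu,\nu)$ be the minimum of $\|\mathsf x-\mathsf y\|_{L^2}$ over couplings of $\mathsf x\sim\mu$ and $\mathsf y\sim\nu$. Define
$$\omega(\mu)=\inf_{\nu\text{ spherical}}W_2(\mu,\nu),\qquad \omega=\omega(s).$$
The point mass at $0$ is spherical, so $\omega\le\sqrt d$.

Let $\bar s$ be the law of $\mathsf R\mathsf u$, with $\mathsf R$ independent of $\mathsf u$. This law is standardized and spherical. Applying $\mathsf R$ to both members of a coupling gives $W_2(\bar s,\nu)\le W_2(s,\nu)$ for spherical $\nu$. Hence
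$$\omega\le W_2(s,\bar s)\le2\omega.\tag{4}$$

### 2.1 Queries and Lower Bounds

An **$N$-query algorithm** knows $s$ and $\kappa$. It chooses at most $N$ points, adaptively and possibly at random, receives $f$ and $\nabla f$ at each, and returns parameters $\hat w$. Our lower bound also holds for any oracle whose answer is determined by $f$ on an arbitrarily small neighborhood of the query.

The closest earlier result is due to Park et al. (2026), who show that Gaussian VI on such targets can require $\kappa^{1-o(1)}$ queries. That problem is convex and has polynomial complexity. We follow their strategy of comparing a run on a randomly oriented target with a run on a reference target. Random orientations are a standard device in oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016), and concentration on the sphere is also used to show that radii of convex bodies are hard to approximate (Brieden et al., 2001). The new step is to construct the hidden region from an arbitrary base distribution, so that its effect on the ELBO is measured by $\omega$.

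## 3 Hardness of the Full Family

### 3.1 Main Result

The main theorem requires nothing of the base beyond standardization.

**Theorem 1.** *Let $\kappa>1$ and $N\ge1$. Define*
$$\omega_N=\max\Big(0,\ \omega-16\sqrt{\log(Nd)}\Big),\qquad c=\sqrt{1-\omega_N^2/d}.$$
*For every $N$-query algorithm there is an $f\in\mathcal F_\kappa$ such that, with probability at least $5/8$,*
$$\operatorname{gap}(\hat w)\ \ge\ d\log\frac{\sqrt\kappa+c}{1+c\sqrt\kappa}-\frac1N\ \ge\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{\omega_N^2}{2}-\frac1N.$$

The proof uses three lemmas, whose proofs are in Sec. 8. The first says that if a distribution on the sphere is far from every spherical distribution, then it is about as far from a single cone that contains almost every direction.

**Lemma 2.** *Let $\mu$ be a distribution on the unit sphere and let $0<\gamma\le1/(5d)$. There is a closed cone $K\ni0$, not necessarily convex, with $\sigma(K)\ge1-d\gamma$ and*
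$$\Big(\int\operatorname{dist}(\theta,K)^2\,d\mu(\theta)\Big)^{1/2}\ge\omega(\mu)-\frac{3+\sqrt{8\log(2/\gamma)}}{\sqrt d}.$$

The cone is obtained by enlarging sublevel sets of a dual transport potential. Since an algorithm may query at any radius, we next need one set that covers most of *every* sphere.

**Lemma 3.** *Let $0<\delta\le1/8$. There is an open set $A\ni0$ such that $\mathbb P[\mathsf R^\top z\in A]\ge1-\delta$ for every $z\in\mathbb R^d$, and*
$$\|\operatorname{dist}(\mathsf u,A)\|_{L^2}\ge\omega-7-\sqrt{8\log(4d^2/\delta)}.$$

This follows by cutting $s$ into thin shells and applying Lemma 2 to each. The last lemma gives a smooth convex function that is exactly quadratic on $A$ but can be smaller elsewhere. It is an instance of the regularization of Lasry and Lions (1986).

**Lemma 4.** *Let $0\in A\subseteq\mathbb R^d$ and $0<\alpha<1$. The function*
$$e(x)=\inf_y\Big\{\tfrac{\alpha(1-\alpha)}2\big(|y|^2-\operatorname{dist}(y,A)^2\big)+\tfrac12|x-(1-\alpha)y|^2\Big\}\tag{5}$$
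*is nonnegative, convex and $1$-smooth, and $e(x)=\frac\alpha2|x|^2$ for $x\in A$.*

**Proof of Thm. 1.** Take $A$ from Lemma 3 with $\delta=1/(4Nd)$. We have $4d^2/\delta\le(Nd)^7$ and $\sqrt{56}+7/\sqrt{\log2}<16$. Therefore
$$\mathbb E\operatorname{dist}(\mathsf u,A)^2\ge\omega_N^2=(1-c^2)d.\tag{6}$$

**(The targets)** Note that $0<c\le1$. Set
$$\alpha=\frac1{1+c\sqrt\kappa},\qquad\rho=1-\alpha+\alpha c^2,$$
and
$$a=1+(\kappa-1)\alpha=\sqrt\kappa\,\frac{\sqrt\kappa+c}{1+c\sqrt\kappa},\qquad b=1+(\kappa-1)\frac{\alpha c^2}\rho=\sqrt\kappa\,\frac{1+c\sqrt\kappa}{\sqrt\kappa+c}.$$
Let $\lambda=\rho\sqrt b$. For each orthogonal $R$, define
$$f_R(z)=\tfrac12|z|^2+\frac{\kappa-1}{\lambda^2}\,e(\lambda R^\top z),$$
and let $F_R$ be the corresponding objective. By Lemma 4, $f_R$ is nonnegative and lies in $\mathcal F_\kappa$. It agrees with $f_0(z)=\frac a2|z|^2$ on the open set $\{z:\lambda R^\top z\in A\}$.

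**(The optimum)** Substitute $x=\rho\mathsf u$ and $y=\mathsf u$ in Eq. (5). By Eq. (6),
$$\mathbb E\,e(\rho\mathsf u)\le\tfrac d2\big(\alpha(1-\alpha)c^2+\alpha^2c^4\big)=\tfrac d2\,\alpha c^2\rho.$$
Evaluating $F_R$ at $(0,R/\sqrt b)$ now gives
$$\min F_R\le\frac d{2b}\Big(1+(\kappa-1)\frac{\alpha c^2}\rho\Big)+\frac d2\log b=\frac d2(1+\log b).\tag{7}$$

**(The algorithm)** Fix the algorithm's random seed and run it on $f_0$. The resulting queries $z_1,\dots,z_N$ and output $\hat w=(\hat m,\hat C)$ do not depend on $\mathsf R$. With probability at least $1-N\delta\ge7/8$, every $\lambda\mathsf R^\top z_i$ lies in $A$. On this event, induction over the queries shows that the run on $f_{\mathsf R}$ is identical, and so it also returns $\hat w$.

Let $\mathsf z=\hat C\mathsf u+\hat m$, so that $\mathbb E|\mathsf z|^2=\|\hat w\|^2$, and define
$$Z(R)=\mathbb E_{\mathsf u}\big[\,|\mathsf z|^2\,\mathbf 1\{\lambda R^\top\mathsf z\notin A\}\big].$$
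By Fubini's theorem and Lemma 3, $\mathbb EZ(\mathsf R)\le\delta\|\hat w\|^2$. So $Z(\mathsf R)\le4\delta\|\hat w\|^2$ with probability at least $3/4$. In that case, nonnegativity of $f_{\mathsf R}$ and Eq. (3) give
$$F_{\mathsf R}(\hat w)\ge\tfrac a2(1-4\delta)\|\hat w\|^2-\log|\det\hat C|\ge\tfrac d2\big(1+\log a+\log(1-4\delta)\big).\tag{8}$$

Both events hold with probability at least $5/8$. Subtract Eq. (7) from Eq. (8), and use $\frac d2\log(1-4\delta)\ge-4d\delta=-1/N$. The gap is at least $\frac d2\log(a/b)-1/N$, which is the first bound. Averaging over the seed shows that some fixed $R$ has this property with probability at least $5/8$.

For the second bound, write
$$\frac{\sqrt\kappa+c}{1+c\sqrt\kappa}=\frac{1+t}{1-t},\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{1-c}{1+c},$$
and use $\log\frac{1+t}{1-t}\ge2t$ and $\frac{1-c}{1+c}\ge\frac{1-c^2}4$. ∎

The energy of each target above is smooth and strongly convex. The obstacle is a lack of information: the optimal parameters place mass where the target departs from a quadratic, and the algorithm never observes that departure.

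### 3.2 Unimprovability

The following bound needs no queries at all.

**Theorem 5.** *For every $s$ and every $f\in\mathcal F_\kappa$, the parameters $w_0=(0,\kappa^{-1/2}I)$ satisfy $\operatorname{gap}(w_0)\le\frac d2\log\kappa$.*

**Proof.** We have $\frac12|z|^2\le f(z)-f(0)\le\frac\kappa2|z|^2$. The upper bound gives $F(w_0)\le f(0)+\frac d2(1+\log\kappa)$. The lower bound and Eq. (3) give $\min F\ge f(0)+\frac d2$. ∎

As $c\to0$, the leading term in Thm. 1 tends to exactly $\frac d2\log\kappa$. So its constant cannot be improved, for any $\kappa$. Sec. 6 shows that products of Student-t distributions approach this limit, even when $N$ is exponentially large.

## 4 Solution Guarantees

Domke (2020, Thm. 7) showed that an $M$-smooth target forces $CC^\top\succeq\frac1MI$ at the optimum, provided $s$ is spherical. A reflection argument removes this proviso. The same argument gives an upper bound for spherical bases, which is familiar in the Gaussian case and is needed in Sec. 5.

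**Theorem 6.** *Let $s$ be any standardized base. Suppose $f$ is $M$-smooth, not necessarily convex, and $w=(m,C)$ is a global minimizer of $F$. Then $CC^\top\succeq\frac1MI$. If, in addition, $s$ is spherical and $f$ is $1$-strongly convex, then $CC^\top\preceq I$.*

**Proof.** At the minimizer, $\nabla l(w)=(0,C^{-\top})$. For a unit vector $v$, let $w'=(m,C(I-2vv^\top))$. Then
$$\langle\nabla l(w),w'-w\rangle=-2,\qquad\|w'-w\|^2=4|Cv|^2.$$
The reflection preserves $|\det C|$. Optimality of $w$ and smoothness of $l$ therefore give
$$0\le l(w')-l(w)\le-2+2M|Cv|^2.$$
So every singular value of $C$ is at least $1/\sqrt M$.

For spherical $s$ we have $l(w')=l(w)$. Strong convexity then gives $0\ge-2+2|Cv|^2$, so every singular value is at most $1$. ∎

The first conclusion extends to any variational family closed under invertible affine maps, such as Gaussian mixtures. If a global optimum has finite covariance and entropy, apply the theorem with its standardized version as the base.

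## 5 A Matching Upper Bound

This section shows that $\omega^2$ is also the right order when the asymmetry is moderate. Define $\mu_4=\mathbb E|\mathsf u|^4$ and
$$\tau=\begin{cases}0&\text{if }\mathsf u\text{ and }-\mathsf u\text{ have the same law},\\ \operatorname{Var}|\mathsf u|&\text{otherwise.}\end{cases}$$
For i.i.d. coordinates with fourth moment $k$, we have $\mu_4=d^2+(k-1)d$ and $\tau\le\mathbb E(|\mathsf u|^2-d)^2/d=k-1$.

**Theorem 7.** *Suppose $\mu_4<\infty$ and $0<\epsilon\le1$. There is an algorithm making $O\big(\kappa^4\mu_4d^2\epsilon^{-2}\log(\kappa d/\epsilon)\big)$ gradient queries such that, for every $f\in\mathcal F_\kappa$, with probability at least $3/4$,*
$$\operatorname{gap}(\hat w)\le8(3+\tau)\,\kappa(\kappa-1)\,\omega^2+\epsilon.$$
*Its first stage consists of $O(\kappa^4\mu_4/\epsilon)$ steps of projected stochastic gradient descent. That stage alone attains the same bound with an additional term $6(\kappa-1)\sqrt d\,\omega$.*

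The algorithm first solves the problem for the symmetrized base $\bar s$, and then chooses an orientation. The three lemmas below are proven in Sec. 9. Write $\bar l$ and $\bar F$ for the energy and objective with base $\bar s$. Let $L=\kappa-1$ and
$$\mathcal K=\big\{(m,S):|m|\le\sqrt d,\ S=S^\top,\ \kappa^{-1/2}I\preceq S\preceq I\big\}.$$

**Lemma 8.** *After $O(\kappa^4\mu_4/\epsilon)$ steps, projected stochastic gradient descent on $\bar F$ returns $(m,S)\in\mathcal K$ such that $\|\nabla\bar F(m,S)\|^2\le\epsilon/2$ with probability at least $7/8$.*

Here and below, gradients are taken in all $d+d^2$ parameters. This step is standard and follows the projected scheme of Domke (2020) and Domke et al. (2023). The next lemma uses Bessel's inequality to compare the two bases.

**Lemma 9.** *If $\|C\|_{\mathrm{op}}\le1$, then $\|\nabla l(m,C)-\nabla\bar l(m,C)\|^2\le8(3+\tau)L^2\omega^2$.*

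It remains to choose among the points $w_Q=(m,SQ)$, for orthogonal $Q$. The distribution of $SQ\mathsf y+m$ with $\mathsf y\sim\bar s$ does not depend on $Q$. So a single batch of gradients can approximate the objective at all orientations at once.

**Lemma 10.** *Let $(m,S)\in\mathcal K$. Using $O\big(\kappa^2\mu_4d^2\epsilon^{-2}\log(\kappa d/\epsilon)\big)$ gradient queries, one can find $\hat Q$ such that, with probability at least $7/8$,*
$$F(w_{\hat Q})-\min_QF(w_Q)\le2L\omega^2+\epsilon/2.$$
*Moreover, $F(w_I)-\min_QF(w_Q)\le2L\omega^2+6L\sqrt d\,\omega$.*

**Proof of Thm. 7.** Take $(m,S)$ from Lemma 8 and assume its conclusion holds. Write a minimizer of $F$ as $w^*=(m^*,PQ)$, with $P$ positive definite and $Q$ orthogonal.

For this fixed $Q$, the function $(m',P')\mapsto F(m',P'Q)$ is $1$-strongly convex over positive definite $P'$. Hence
$$F(w^*)\ge F(w_Q)+\langle\nabla F(w_Q),w^*-w_Q\rangle+\tfrac12\|w^*-w_Q\|^2\ge F(w_Q)-\tfrac12\|\nabla F(w_Q)\|^2.$$
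The isometry $C\mapsto CQ$ leaves $\bar F$ unchanged, so $\|\nabla\bar F(w_Q)\|=\|\nabla\bar F(m,S)\|$. By Lemmas 8 and 9,
$$\tfrac12\|\nabla F(w_Q)\|^2\le\|\nabla\bar F(w_Q)\|^2+\|\nabla l(w_Q)-\nabla\bar l(w_Q)\|^2\le\epsilon/2+8(3+\tau)L^2\omega^2.$$
This bounds $\min_QF(w_Q)-\min F$. Add either bound from Lemma 10, and use $2L+8(3+\tau)L^2\le8(3+\tau)\kappa L$. ∎

To compare Thms. 1 and 7, fix $\kappa>1$, and suppose that $\tau$ is bounded and $\mu_4$ is polynomial in $d$. The best worst-case gap with polynomially many queries is then $\Theta(\omega^2)$, up to an additive $O(\log d)$. The lower bound keeps this order for all $N\le e^{\omega^2/1024}/d$, since there $\omega_N\ge\omega/2$. In particular, polynomially many queries can guarantee a gap of $o(d)$ if and only if $\omega^2=o(d)$. When they can, the first stage alone suffices.

## 6 Demonstration: Independent Coordinates

For product bases, the asymmetry can be computed to leading order. Let the coordinates of $\mathsf u$ be i.i.d. with a fixed standardized law $s_0$. Define
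$$c_0=\max\mathbb E[\mathsf u_1\mathsf v_1]=1-\tfrac12W_2\big(s_0,\mathcal N(0,1)\big)^2,$$
where the maximum is over couplings with $\mathsf v_1\sim\mathcal N(0,1)$. Then $0\le c_0\le1$, and $c_0=1$ only if $s_0$ is Gaussian. The following is proven in Sec. 10.

**Lemma 11.** *As $d\to\infty$, $\omega^2/d\to1-c_0^2$.*

**Corollary 12.** *For every $s_0$, $\kappa>1$ and $\eta>0$, there is a $\beta>0$ such that the following holds for all large $d$. Every algorithm making at most $e^{\beta d}$ queries has, for some $f\in\mathcal F_\kappa$ and with probability at least $5/8$,*
$$\operatorname{gap}(\hat w)\ge d\left(\log\frac{\sqrt\kappa+c_0}{1+c_0\sqrt\kappa}-\eta\right).$$
*The logarithm is positive unless $s_0$ is Gaussian.*

**Proof.** Apply Thm. 1 with $N=\lfloor e^{\beta d}\rfloor$. By Lemma 11,
$$c^2\to1-\max\Big(0,\ \sqrt{1-c_0^2}-16\sqrt\beta\Big)^2.$$
This limit tends to $c_0^2$ as $\beta\to0$. ∎

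For uniform coordinates, the monotone coupling gives $c_0=\sqrt{3/\pi}$. At large $\kappa$, the bound approaches $\frac12\log(\pi/3)\approx0.023$ nats per dimension.

For standardized Student-t coordinates, let the degrees of freedom decrease to $2$. Then $\mathsf u_1\to0$ in probability. Hölder's inequality gives $c_0\le t+3^{1/4}\,\mathbb P(|\mathsf u_1|>t)^{1/4}$ for every $t>0$, so $c_0\to0$. Thus, for any $\kappa$ and $\eta$, there is a product Student-t family on which $e^{\Omega(d)}$ queries improve the worst-case guarantee of the fixed guess in Thm. 5 by at most $\eta d$.

## 7 Discussion

Smoothness and strong convexity pass from the target to the energy for every location-scale family. This paper shows that they make the full family tractable only to the extent that its base is close to spherical. The restriction to triangular or positive definite scale matrices in existing guarantees therefore cannot be removed by a better analysis or a better algorithm.

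The results have several limitations. First, Thm. 1 concerns optimization within a given family. Its targets agree with a Gaussian log-density on most of every sphere, and it does not say that they are hard to approximate by other means. It is also a worst-case statement, and the constant $16$, which we have not optimized, makes it informative only in high dimension.

Second, the orientation search in Thm. 7 uses polynomially many queries but exponential computation. We do not know if a gap of $O(\omega^2)$ is attainable in polynomial time. Nor have we determined the exact dependence on large $\kappa$ for each base, or whether the upper bound must depend on $\tau$.

Finally, the base here is fixed. Methods that learn the base together with a rotation optimize over a larger set, and Thm. 1 does not directly apply to them.

## 8 Proofs for Technical Lemmas

We use two classical facts.

**Concentration.** For a subset $B$ of the unit sphere, let $B^t$ be the set of points of the sphere at Euclidean distance at most $t$ from $B$. If $\sigma(B)\ge1/2$, then $\sigma(B^t)\ge1-2e^{-dt^2/2}$ (Matoušek, 2002, Thm. 14.1.1). Consequently,
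$$\sigma(B)>2e^{-dt^2/2}\quad\Longrightarrow\quad\sigma(B^{2t})\ge1-2e^{-dt^2/2}.\tag{9}$$
To see this, choose $t'<t$ with $\sigma(B)>2e^{-dt'^2/2}$. If $\sigma(B^t)<1/2$, then the $t'$-neighborhood of the complement of $B^t$ has measure above $1-\sigma(B)$ and misses $B$, which is impossible. So $\sigma(B^t)\ge1/2$, and one more enlargement gives Eq. (9).

**Kantorovich duality.** Let $\Psi$ be the set of continuous functions from the closed unit ball to $[0,4]$. For $\psi\in\Psi$, let $\psi^\sharp(x)=\min_{|y|\le1}\{\psi(y)+|x-y|^2\}$. For distributions $\mu,\nu$ on the ball,
$$W_2(\mu,\nu)^2=\sup_{\psi\in\Psi}\Big\{\int\psi^\sharp d\mu-\int\psi\,d\nu\Big\}\tag{10}$$
(Villani, 2003, Thm. 1.3). The restriction on the range loses nothing. Any continuous $\psi$ can be replaced by $y\mapsto\max_{|x|\le1}\{\psi^\sharp(x)-|x-y|^2\}$ without decreasing the objective. This function has oscillation at most $4$, and can be shifted by a constant.

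**Proof of Lemma 2.** For $i=1,\dots,d$, let $\sigma_i$ be uniform on the sphere of radius $i/d$. Every mixture $\sum_i\pi_i\sigma_i$ is spherical, so Eq. (10) gives
$$\omega(\mu)^2\le\inf_\pi\sup_{\psi\in\Psi}\Big\{\int\psi^\sharp d\mu-\sum_i\pi_i\int\psi\,d\sigma_i\Big\}.$$
The expression in braces is continuous, affine in $\pi$ and concave in $\psi$. The simplex is compact and $\Psi$ is convex. By the minimax theorem (Sion, 1958), the infimum and supremum can be exchanged. Thus there is a $\psi\in\Psi$ with
$$\int\psi^\sharp d\mu\ge\omega(\mu)^2+h-\tfrac1d,\qquad\text{where }h=\max_i\int\psi\,d\sigma_i\in[0,4].\tag{11}$$

Let $B_i$ be the set of unit vectors $y$ with $\psi(iy/d)\le h+1/d$. By Markov's inequality,
$$\sigma(B_i)\ge1-\frac h{h+1/d}\ge\frac1{4d+1}>\gamma.$$
Set $t=\sqrt{2\log(2/\gamma)/d}$ and $B=\bigcap_iB_i^{2t}$. By Eq. (9), $\sigma(B)\ge1-d\gamma$. Take $K=\{ry:r\ge0,\ y\in B\}$.

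Fix a unit vector $\theta$. A nearest point of $K$ has the form $ry$ with $0\le r\le1$ and $y\in B$. Choose $i$ with $|r-i/d|\le1/d$, and then $y'\in B_i$ with $|y-y'|\le2t$. Using the point $iy'/d$ in the definition of $\psi^\sharp$ gives
$$\psi^\sharp(\theta)\le h+\tfrac1d+\big(\operatorname{dist}(\theta,K)+\tfrac1d+2t\big)^2.$$
Integrate against $\mu$, compare with Eq. (11), and take square roots. This gives
$$\omega(\mu)\le\sqrt{2/d}+\Big(\int\operatorname{dist}(\theta,K)^2d\mu\Big)^{1/2}+\tfrac1d+2t.$$
Finally, $\sqrt{2/d}+1/d\le3/\sqrt d$. ∎

**Proof of Lemma 3.** For $j\in\mathbb Z$, let $r_j=e^{j/\sqrt d}$, and let $\pi_j$ be the probability of the event $E_j=\{r_j\le|\mathsf u|<r_{j+1}\}$. Only indices with $\pi_j>0$ are used below. Let $\mu_j$ be the law of $\mathsf u/|\mathsf u|$ given $E_j$.

Define $\tilde{\mathsf u}=r_j\mathsf u/|\mathsf u|$ on $E_j$, and $\tilde{\mathsf u}=0$ if $\mathsf u=0$. Then $|\mathsf u-\tilde{\mathsf u}|\le|\mathsf u|/\sqrt d$, so $\|\mathsf u-\tilde{\mathsf u}\|_{L^2}\le1$. Also $\sum_j\pi_jr_j^2\le d$. Approximating each shell by a spherical distribution and mixing these shows that
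$$\omega\le1+V,\qquad\text{where }V^2=\sum_j\pi_jr_j^2\,\omega(\mu_j)^2.\tag{12}$$

Apply Lemma 2 to each $\mu_j$ with $\gamma=\delta/(2d^2)$, giving cones $K_j$. Define
$$A_0=\big\{z:\ z\in K_j\text{ for every }j\text{ with }r_j/\sqrt d<|z|<2r_j\big\},$$
and let $A=\{z:\operatorname{dist}(z,A_0)<1\}$. This set is open and contains $0$.

For a given $z\ne0$, the number of indices with $r_j/\sqrt d<|z|<2r_j$ is at most $1+\sqrt d\log(2\sqrt d)\le2d$. For each of them, $\mathbb P[\mathsf R^\top z\notin K_j]\le d\gamma$. A union bound gives $\mathbb P[\mathsf R^\top z\notin A]\le2d^2\gamma=\delta$.

For the distance bound, take a unit vector $\theta$, an index $j$, and $z\in A_0$. If $z\in K_j$, then $|r_j\theta-z|\ge r_j\operatorname{dist}(\theta,K_j)$. Otherwise, $|z|\le r_j/\sqrt d$ or $|z|\ge2r_j$, and so $|r_j\theta-z|\ge r_j(1-1/\sqrt d)$. Since $\operatorname{dist}(\theta,K_j)\le1$, the two cases together give
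$$\operatorname{dist}(r_j\theta,A_0)\ge r_j\big(\operatorname{dist}(\theta,K_j)-1/\sqrt d\big).$$
Put $D=4+\sqrt{8\log(4d^2/\delta)}$. By Lemma 2,
$$r_j\,\omega(\mu_j)\le\mathbb E\big[\operatorname{dist}(\tilde{\mathsf u},A_0)^2\mid E_j\big]^{1/2}+r_jD/\sqrt d.$$
The triangle inequality with weights $\pi_j$ gives $V\le\|\operatorname{dist}(\tilde{\mathsf u},A_0)\|_{L^2}+D$. Replacing $\tilde{\mathsf u}$ by $\mathsf u$ and $A_0$ by $A$ costs at most $1$ each. With Eq. (12), this yields $\omega\le\|\operatorname{dist}(\mathsf u,A)\|_{L^2}+D+3$. ∎

**Proof of Lemma 4.** The function
$$|y|^2-\operatorname{dist}(y,A)^2=\sup_{v\in A}\big(2\langle v,y\rangle-|v|^2\big)$$
is finite and convex. It is nonnegative because $0\in A$. After the substitution $y'=(1-\alpha)y$, Eq. (5) is the Moreau envelope of a nonnegative convex function. So $e$ is nonnegative, convex and $1$-smooth.

Taking $y=x$ shows that $e(x)\le\frac\alpha2|x|^2$. If $x\in A$, then taking $v=x$ above shows that the expression in Eq. (5) is at least
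$$\tfrac{\alpha(1-\alpha)}2\big(2\langle x,y\rangle-|x|^2\big)+\tfrac12|x-(1-\alpha)y|^2=\tfrac\alpha2|x|^2+\tfrac{(1-\alpha)^2}2|x-y|^2.$$
Hence $e(x)=\frac\alpha2|x|^2$. ∎

## 9 Proofs for the Upper Bound

Write $f=\frac12|\cdot|^2+g$. Then $g$ is convex and $L$-smooth, with $\nabla g(0)=0$.

Fix an optimal coupling of $\mathsf u\sim s$ and $\mathsf y\sim\bar s$. By Eq. (4), $\|\mathsf u-\mathsf y\|_{L^2}\le2\omega$. The norms $|\mathsf u|$ and $|\mathsf y|$ have the same law. If $\mathsf u$ and $-\mathsf u$ have the same law, multiply the pair by a common independent random sign. The coupling stays optimal, and then $\mathbb E[\mathsf u-\mathsf y\mid|\mathsf y|]=0$.

**Proof of Lemma 8.** Since $\bar s$ is spherical, $\bar F$ has a global minimizer $\bar w=(\bar m,\bar S)$ with $\bar S$ positive definite. By Thm. 6, $\kappa^{-1/2}I\preceq\bar S\preceq I$. As in Domke (2020, Thm. 10), strong convexity and $\nabla\bar l(0)=0$ give
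$$\|\bar w\|^2\le\langle\nabla\bar l(\bar w),\bar w\rangle=d.$$
So $\bar w\in\mathcal K$.

The set $\mathcal K$ is compact and convex, and $\bar F$ is $1$-strongly convex on it. Projection clips the norm of $m$ and the eigenvalues of $S$. With $\mathsf z=S\mathsf y+m$, an unbiased estimate of the gradient on $\mathcal K$ is
$$\big(\nabla f(\mathsf z),\ \operatorname{sym}(\nabla f(\mathsf z)\mathsf y^\top)-S^{-1}\big),$$
where $\operatorname{sym}$ takes the symmetric part. Since $|\nabla f(\mathsf z)|^2\le2\kappa^2(|\mathsf y|^2+d)$ and $\mu_4\ge d^2$, its second moment is at most
$$4\kappa^2\,\mathbb E(|\mathsf y|^2+d)^2+2\kappa d\le18\kappa^2\mu_4.$$

For a $1$-strongly convex objective and gradient estimates with second moment at most $G^2$, projected stochastic gradient descent with step-sizes $1/t$ satisfies $\mathbb E\|w_T-\bar w\|^2\le4G^2/T$ (Rakhlin et al., 2012, Lemma 1).

On $\mathcal K$ we have $\|S^{-1}-\bar S^{-1}\|_F\le\kappa\|S-\bar S\|_F$. Since $\bar l$ is $\kappa$-smooth and $\nabla\bar F(\bar w)=0$, it follows that $\|\nabla\bar F(w_T)\|\le2\kappa\|w_T-\bar w\|$. Thus $\mathbb E\|\nabla\bar F(w_T)\|^2\le288\kappa^4\mu_4/T$, and Markov's inequality gives the result. ∎

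**Proof of Lemma 9.** The quadratic part of $f$ contributes equally to $l$ and $\bar l$. The map $\phi(y)=\nabla g(Cy+m)$ is $L$-Lipschitz. With $\mathsf v=\phi(\mathsf u)-\phi(\mathsf y)$,
$$\nabla l-\nabla\bar l=\big(\mathbb E\mathsf v,\ \mathbb E\,\mathsf v\mathsf u^\top\big)+(0,H),\qquad H=\mathbb E\,\phi(\mathsf y)(\mathsf u-\mathsf y)^\top.$$
By Eq. (2), the first term has norm at most $2L\omega$.

To bound $H$, we center $\phi(\mathsf y)$. If $\mathsf u$ and $-\mathsf u$ have the same law, let $\mathsf x=\phi(\mathsf y)-\mathbb E[\phi(\mathsf y)\mid|\mathsf y|]$. Otherwise, let $\mathsf x=\phi(\mathsf y)-\mathbb E\phi(\mathsf y)$. In both cases, $H=\mathbb E\,\mathsf x(\mathsf u-\mathsf y)^\top$.

Fix a unit vector $v$. By the Poincaré inequality, an $L$-Lipschitz function on the sphere of radius $r$ has variance at most $L^2r^2/(d-1)$. Therefore
$$\mathbb E\operatorname{Var}\big(v^\top\phi(\mathsf y)\mid|\mathsf y|\big)\le\frac{L^2d}{d-1}\le2L^2.$$
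The conditional mean $r\mapsto\int v^\top\phi(r\theta)\,d\sigma(\theta)$ is $L$-Lipschitz, so its variance at $r=|\mathsf y|$ is at most $L^2\operatorname{Var}|\mathsf u|$. In both cases, we conclude that $\mathbb E\,\mathsf x\mathsf x^\top\preceq(2+\tau)L^2I$.

For any matrix $B$, the Cauchy-Schwarz inequality now gives
$$\langle B,H\rangle=\mathbb E\langle B^\top\mathsf x,\mathsf u-\mathsf y\rangle\le2L\omega\sqrt{2+\tau}\,\|B\|_F.$$
So $\|\nabla l-\nabla\bar l\|\le2L\omega(1+\sqrt{2+\tau})$. Square this and use $(1+\sqrt{2+\tau})^2\le2(3+\tau)$. ∎

**Proof of Lemma 10.** Up to a constant, $F(w_Q)$ equals $\Gamma(Q)=\mathbb E\,g(SQ\mathsf u+m)$. The number $\Gamma_0=\mathbb E\,g(SQ\mathsf y+m)$ does not depend on $Q$. Define
$$\Lambda(Q)=\mathbb E\big\langle\nabla g(SQ\mathsf y+m),\,SQ(\mathsf u-\mathsf y)\big\rangle.$$
Since $g$ is convex and $L$-smooth, and $\|S\|_{\mathrm{op}}\le1$,
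$$0\le\Gamma(Q)-\Gamma_0-\Lambda(Q)\le\tfrac L2\,\mathbb E|\mathsf u-\mathsf y|^2\le2L\omega^2.\tag{13}$$
Also $\mathbb E|SQ\mathsf y+m|^2\le2d$, so $|\Lambda(Q)|\le2\sqrt2\,L\sqrt d\,\omega$. With Eq. (13), this proves the second claim.

For the first claim, let $\xi(y)=\mathbb E[\mathsf u-\mathsf y\mid\mathsf y=y]$. This function is determined by the coupling, so it costs no queries. Since $Q^\top\mathsf y$ has the same law as $\mathsf y$,
$$\Lambda(Q)=\mathbb E\big\langle\nabla g(S\mathsf y+m),\,SQ\,\xi(Q^\top\mathsf y)\big\rangle.\tag{14}$$
The query point $S\mathsf y+m$ does not depend on $Q$. By the Cauchy-Schwarz and Jensen inequalities, the integrand has second moment at most
$$L^2\Big(\mathbb E(|\mathsf y|+\sqrt d)^4\;\mathbb E|\mathsf u-\mathsf y|^4\Big)^{1/2}\le16L^2\mu_4.$$

On the segment between $SQ\mathsf u+m$ and $SQ'\mathsf u+m$, we have $|\nabla g|\le L(|\mathsf u|+\sqrt d)$. Hence
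$$|\Gamma(Q)-\Gamma(Q')|\le2Ld\,\|Q-Q'\|_{\mathrm{op}}.$$
Let $\mathcal Q$ be an $\epsilon/(8\kappa d)$-net of the orthogonal group in operator norm. By the usual volume bound, we can take $|\mathcal Q|\le(1+16\kappa d/\epsilon)^{d^2}$. The minimum of $\Gamma$ over $\mathcal Q$ is within $\epsilon/4$ of its minimum over all orthogonal matrices.

Estimate Eq. (14) by a median of means, using the same samples for all $Q\in\mathcal Q$. By Chebyshev's inequality, the mean of a block of $O(\kappa^2\mu_4/\epsilon^2)$ samples is within $\epsilon/8$ of $\Lambda(Q)$ with probability at least $3/4$. Take $O(d^2\log(\kappa d/\epsilon))$ independent blocks. By Hoeffding's inequality and a union bound, all the medians are within $\epsilon/8$ with probability at least $7/8$.

Let $\hat Q$ have the smallest median. Then $\Lambda(\hat Q)\le\Lambda(Q)+\epsilon/4$ for every $Q\in\mathcal Q$. By Eq. (13),
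$$\Gamma(\hat Q)\le\min_{Q\in\mathcal Q}\Gamma(Q)+2L\omega^2+\epsilon/4\le\min_Q\Gamma(Q)+2L\omega^2+\epsilon/2.\qquad∎$$

## 10 Proof for Independent Coordinates

**Proof of Lemma 11.** Couple each coordinate optimally with a standard normal, independently across coordinates. This gives $\mathsf v\sim\mathcal N(0,I)$ with $\mathbb E|\mathsf u-c_0\mathsf v|^2=(1-c_0^2)d$. So $\omega^2\le(1-c_0^2)d$.

For the converse, Kantorovich duality (Villani, 2003, Thm. 2.9) gives functions $\varphi$ and $\chi$, integrable under $s_0$ and $\mathcal N(0,1)$ respectively, such that
$$xy\le\varphi(x)+\chi(y),\qquad\mathbb E\varphi(\mathsf u_1)+\mathbb E\chi(\mathsf v_1)=c_0.$$
Take any coupling of $\mathsf u$ with a spherical vector $\mathsf z$. After enlarging the probability space, we can write $\mathsf z=|\mathsf z|\,\mathsf v/|\mathsf v|$ with $\mathsf v\sim\mathcal N(0,I)$. Minimizing over the ray through $\mathsf v$ gives
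$$|\mathsf u-\mathsf z|^2\ge|\mathsf u|^2-\frac{\max(0,\langle\mathsf u,\mathsf v\rangle)^2}{|\mathsf v|^2},\qquad\text{where }\langle\mathsf u,\mathsf v\rangle\le\sum_i\varphi(\mathsf u_i)+\sum_i\chi(\mathsf v_i).$$
The law of large numbers applies to each of
$$\tfrac1d|\mathsf u|^2,\qquad\tfrac1d|\mathsf v|^2,\qquad\tfrac1d\sum_i\varphi(\mathsf u_i),\qquad\tfrac1d\sum_i\chi(\mathsf v_i),$$
and none of their distributions depends on the coupling. So, for every $\eta>0$, we have $|\mathsf u-\mathsf z|^2\ge(1-c_0^2-\eta)d$ with probability tending to one, uniformly over $\mathsf z$ and the coupling. Taking expectations gives $\liminf\omega^2/d\ge1-c_0^2$. ∎
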